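# Byzantine Stable Matching with Near-Optimal Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

In byzantine stable matching, two sides of $k$ agents each must find a stable matching over a synchronous network, although up to $t_L$ agents on one side and $t_R$ on the other behave arbitrarily. The known solution broadcasts every preference list, which takes $\Omega(k^3\log k)$ bits. Without faults, $\tilde\Theta(k^2)$ bits are necessary and sufficient for protocols with polynomially many rounds.

We show that, in a fully-connected network without cryptography, byzantine faults increase the communication by only a polylogarithmic factor whenever the problem is solvable at all, that is, whenever $t_L<k/3$ or $t_R<k/3$. Our protocol is deterministic and error-free, and each honest agent sends and reads $\tilde O(k)$ bits. All honest agents output the Gale–Shapley matching of one preference profile that contains their true lists. The same bound holds in bipartite and one-sided networks when the corruptions stay a constant fraction below the solvability thresholds.

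## 1 Introduction

The algorithm of Gale and Shapley [GS62] is naturally distributed, and it is cheap. With $k$ agents on each side, it makes at most $k^2$ proposals, each involving only two agents. Little can be saved, since finding a stable matching requires $\Omega(k^2)$ bits of communication [Seg07, GNOR19].

Constantinescu, Dufay, Ghinea and Wattenhofer [CDGW25] asked what happens when some agents are byzantine. They defined *byzantine stable matching* ($\mathsf{bSM}$) and determined when it is solvable. Write $t_L$ and $t_R$ for the corruption bounds on the two sides $L$ and $R$. In a fully-connected network without cryptography, their condition is $t_L<k/3$ or $t_R<k/3$. Their protocol broadcasts all preference lists, so every agent reads $\Omega(k^2\log k)$ bits. They list better communication complexity as an open direction.

The extra factor $k$ looks hard to avoid. An agent that reads $\tilde O(k)$ bits can learn only polylogarithmically many lists. A typical list is then known to few agents, and the adversary can corrupt all of them. Moreover, the algorithm may have a chain of $\Omega(k^2)$ dependent proposals, while a single deterministic agreement among all agents already costs $\Omega(k^2)$ bits [DR85]. This leads to our question:

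> *Does tolerating byzantine agents make stable matching substantially more expensive?*

**Our Contribution.** Up to polylogarithmic factors, which $\tilde O$ hides, the answer for communication is no. We give deterministic, error-free protocols in which every honest party sends and reads $\tilde O(k)$ bits. They use no cryptography and work in the following synchronous settings:

- in a fully-connected network, if $t_L<k/3$ or $t_R<k/3$;
- in a one-sided network (no channels within $L$), if $t_R<k/3$;
- in a bipartite or one-sided network, if one side has at most $(1/3-\varepsilon)k$ corruptions and the other at most $(1/2-\varepsilon)k$, for a constant $\varepsilon>0$.

The first condition is exactly the solvability condition of [CDGW25]. The others cover their remaining unauthenticated conditions up to $\varepsilon$. The protocols also keep the stronger guarantee of the broadcast solution: all honest parties learn the proposer-optimal stable matching of one profile that extends their inputs. Local computation is polynomial. The price is latency, as we use $\tilde O(k^2)$ rounds.

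The main idea is to check long stretches of proposals without learning them. We arrange the computation in a binary tree of groups. A group of size $g$ lets its two halves make $\tilde\Theta(gk)$ proposals, and then verifies their work with $\tilde O(gk)$ bits. Three ingredients make this possible.

1. Gale–Shapley has states of $O(k\log k)$ bits such that a claimed transition can be verified by testing each list entry separately. Such tests can be run on encoded entries.
2. Each list is read from left to right. A hierarchy of error-correcting caches can therefore supply a group with the encoded entries it needs, even though these are not known in advance.
3. The resulting protocol tolerates only a small fraction of faults. We reach the threshold $k/3$ by showing that each failed run removes many byzantine parties from service.

**Related work.** The closest work is [CDGW25]. We know of no earlier deterministic protocol for $\mathsf{bSM}$ with subcubic communication, polynomially many rounds and a constant fraction of corruptions. Delegating the instance to a small random committee is cheap, but it has positive error and fails against an adaptive adversary.

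Cryptographic protocols for stable matching aim at privacy [Gol06, FGM07, DES16]. As in [DES16], we first attach the receivers' ranks to the proposers' lists. Damgård, Ishai and Krøigaard [DIK10] obtain general multiparty computation with polylogarithmic overhead, plus a term polynomial in the number of parties and the circuit depth. This does not give our bound, since stable matching is complete for comparator circuits and is not known to have polylogarithmic-depth circuits of polynomial size [MS92].

We use several established techniques:

- Recursion on halves comes from bit-optimal agreement [BGP92, CW92]. Lewis-Pye [Lew26] recently combined it with sampling to reach almost-everywhere agreement cheaply.
- Emulating parties by committees is due to Bracha [Bra87], and player elimination to Hirt, Maurer and Przydatek [HMP00].
- Computing on Reed–Solomon encoded data follows [FY92, Spi96a, DIK10].
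- Our caches combine error reduction through expanders [AEL95, Spi96b] with buffers of doubling size, as in [PF79].
- Our optimality certificate adapts improvement cycles [EE08] to unfinished executions.

## 2 Preliminaries

We write $[g]=\{0,\dots,g-1\}$ and assume $k\ge2$.

**Stable matching.** The parties form two sides of size $k$: the *proposers* $L$ and the *receivers* $R$. A *profile* $\pi$ gives each party a strict ranking of the whole opposite side. A pair is *blocking* if both members prefer each other to their assigned partners, where being alone ranks last. A matching without blocking pairs is *stable*. Every profile has a stable matching $\mu(\pi)$ that every proposer weakly prefers to every other stable matching [GS62].

**Network and faults.** Parties have known identities and communicate in synchronous rounds over authenticated channels. A *fully-connected* network has all channels, a *one-sided* network lacks those within $L$, and a *bipartite* network has only those between $L$ and $R$. There are no signatures. An unbounded adaptive adversary corrupts up to $t_L$ parties in $L$ and $t_R$ in $R$. A party that is never corrupted is *honest*.

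**Definition 1 ($\mathsf{bSM}$ [CDGW25]).** Every honest party must output a partner or nobody. If an honest party outputs an honest partner, the choice is mutual. No two honest parties form a blocking pair, and no two honest parties output the same partner.

**Definition 2.** A protocol *computes the Gale–Shapley outcome* if, in every execution, there is a profile $\pi$ that agrees with the honest parties' inputs such that all honest parties output $\mu(\pi)$.

Such a protocol solves $\mathsf{bSM}$: each party takes its partner in $\mu(\pi)$.

**Communication.** The *load* of a party is the number of bits it sends or reads. In our protocols, an honest party always knows how many bits to expect from whom. It ignores surplus bits and treats missing bits as zeros. A protocol is *oblivious* if this schedule is fixed in advance. Subprotocols follow their schedule even when their assumptions fail, using defaults for malformed values and failed decodings.

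**Lower bound.** If Alice holds the lists of $L$ and Bob those of $R$, finding a stable matching takes $\Omega(k^2)$ bits [GNOR19, Theorem 3.1]. They can simulate any fault-free execution. Hence $\Omega(k^2)$ bits are necessary when the fault-free schedule does not depend on the inputs, as is the case for our protocols. For arbitrary protocols with polynomially many rounds, the bound is $\Omega(k^2/\log k)$, because conveying the time and endpoints of a message costs $O(\log k)$ bits.

**Building blocks.** Let $\mathbb F$ be a sufficiently large field of characteristic two and size $\mathrm{poly}(k)$. A polynomial of degree less than $d$ can be recovered efficiently from $g$ evaluations with $f$ errors if $d+2f\le g$.

Suppose that fewer than a third of a set of $g$ parties are byzantine, and that its honest members hold the same $B$-bit string. They can *announce* it to any party by each sending one symbol of its Reed–Solomon encoding of dimension $\lceil g/3\rceil$. This costs $O(B/g+\log k)$ bits per sender and recipient.

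The next two lemmas are proved in Appendix A.1. Neighbors are counted with multiplicity.

**Lemma 1.** For all $\eta,\gamma\in(0,1)$ there is $D=\mathrm{poly}(1/(\eta\gamma))$ such that, for every $g$, one can efficiently construct a $D$-regular multigraph on $[g]$ with the following property. For every $U\subseteq[g]$, at most $\gamma|U|$ vertices have more than $(|U|/g+\eta)D$ neighbors in $U$.

In *Byzantine Agreement* ($\mathsf{BA}$), all honest participants output the same value, and this is their input if they all had the same input.

**Lemma 2.** Let $G$ be a set of $g$ parties, fewer than a third of them byzantine. Let $C$ be a list of *referees*, more than half of whose entries are honest. There is a deterministic oblivious binary $\mathsf{BA}$ protocol for $G$ whose only communication is $O(\log^2 g)$ bits between each member of $G$ and each entry of $C$.

Chen [Che21] deterministically reduces $\mathsf{BA}$ on $B$-bit strings, with fewer than $g/3$ corruptions, to one binary $\mathsf{BA}$ and $O(1)$ rounds in which each pair exchanges $O(B/g+\log g)$ bits. Using Lemma 2 with $C=G$, we get oblivious $\mathsf{BA}$ on $B$ bits with load $O(B+g\log^2g)$.

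## 3 Checkable Stable Matching

Fix a profile $\pi$. For $m\in L$ and $i\in[k]$, the *entry* at position $(m,i)$ is $x_{m,i}=(w,\rho)$. Here $w$ is at place $i$ in the list of $m$, and $m$ is at place $\rho$ in the list of $w$. Place $0$ is the best.

A *pointer vector* $p\in\{0,\dots,k\}^L$ counts the proposals made by each proposer, and $|p|=\sum_m p_m$. Each position $(m,i)$ with $i<p_m$ and $x_{m,i}=(w,\rho)$ creates the *bid* $(\rho,m,i)$ at $w$. Triples are ordered lexicographically, so $w$ prefers smaller bids. Let $T_w(p)$ consist of the two smallest bids at $w$, or of all of them if there are fewer.

A *state* $s=(p,T)$ is a pointer vector $p=p(s)$ together with a set $T_w$ of at most two triples for each $w\in R$. It takes $O(k\log k)$ bits. We say that $w$ *holds* the proposer named in the smallest triple of $T_w$. The proposer in the second triple is the *runner-up* of $w$. A proposer whom nobody holds is *free*.

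**Definition 3.** A state $(p,T)$ is *legal* if:

- **(L0)** $T=T(p)$;
- **(L1)** whenever $(\rho,m,i)$ is the smallest triple of some $T_w$, we have $i=p_m-1$;
- **(L2)** the digraph on $R$ with an edge $w\to w'$ whenever $w'$ holds the runner-up of $w$ is acyclic.

The initial state, with $p=0$ and empty sets, is legal. Only (L0) refers to the profile. Condition (L2) prevents a byzantine group from jumping past $\mu(\pi)$ to another stable matching.

Write $\mu=\mu(\pi)$, and let $p^*_m$ be one plus the place of $\mu(m)$ in the list of $m$.

**Lemma 3.** Let $s=(p,T)$ be legal. Then $p\le p^*$, and the following hold.

1. If $m$ is free, then $p_m<p^*_m$. Incrementing $p_m$ and updating $T$ gives a legal state, which is determined by $s$ and $x_{m,p_m}$.
2. If nobody is free, then $p=p^*$ and the held pairs form $\mu$.

*Proof.* Let $A$ be the set of proposers $m$ who have bid at $\mu(m)$ but are not held by $\mu(m)$. We show that $A$ is empty.

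Take $m\in A$ and $w=\mu(m)$, and let $m'$ have a better bid at $w$ than $m$. By stability, $m'$ prefers $\mu(m')$ to $w$. So $m'$ has bid at $\mu(m')$, and this was not its last bid. By (L1), $m'\in A$. The bid of $m$ is not the best at $w$, so $w$ has a runner-up. Both the held proposer and the runner-up of $w$ lie in $A$.

By (L1), no proposer is held twice. The $|A|$ receivers in $\mu(A)$ therefore hold all of $A$. Thus every vertex of $\mu(A)$ has an edge into $\mu(A)$, and (L2) forces $A=\varnothing$.

Consequently, each $m$ either has $p_m<p^*_m$, or is held by $\mu(m)$ and has $p_m=p_m^*$. This proves both inequalities.

Now let a free $m$ make its next bid, at $w$. Conditions (L0) and (L1) are preserved. If $T_w$ does not change, neither does the digraph. Otherwise, every new edge is incident to $w$. The new runner-up of $w$, if there is one, is $m$ or the proposer that $w$ previously held, and it is now free. So $w$ has no outgoing edge, and no cycle appears.

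If nobody is free, the held pairs form a perfect matching. It is stable, since a proposer who prefers $w$ to its partner has been outbid at $w$. As $p\le p^*$, the optimality of $\mu$ implies that this matching is $\mu$. ∎

The next lemma reduces the verification of (L0) to separate tests on single entries. Consider states $(p,T)$ and $(p',T')$ with $p\le p'$. A position $(m,i)$ is *new* if $p_m\le i<p'_m$. A triple is *covered at $w$* if it belongs to $T'_w$, or if $T'_w$ consists of two smaller triples.

**Lemma 4.** If $T=T(p)$, then $T'=T(p')$ if and only if both of the following hold.

- **(C1)** For each $w$, every triple of $T_w$ is covered at $w$, and every triple of $T'_w$ belongs to $T_w$ or has a new position.
- **(C2)** For every new position $(m,i)$, with $x_{m,i}=(w,\rho)$, the triple $(\rho,m,i)$ is covered at $w$. Moreover, $(\rho',m,i)\in T'_{w'}$ implies $(w',\rho')=(w,\rho)$.

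*Proof.* We have $T'=T(p')$ exactly when, for each $w$, all triples of $T'_w$ are bids at $w$ under $p'$ and all such bids are covered. Conditions (C1) and (C2) give the first property, and they cover the new bids and the bids in $T_w$. Any other bid at $w$ is larger than the two covered bids in $T_w$, so it is covered too. Conversely, if $T'=T(p')$, both conditions hold, because an old bid in $T_w(p')$ also belongs to $T_w(p)$. ∎

Condition (C1) depends only on the two states. Condition (C2) says that each new entry $x_{m,i}$ lies in a set $A_{m,i}$ determined by the two states.

## 4 Communication with Few Corruptions

We first work in an auxiliary model. The $2k$ parties act as *clients* of $N$ fully-connected *workers*, and clients talk only to workers. Section 5 lets the parties emulate the workers.

**Theorem 1.** There are $N=\tilde O(k)$ with $N\ge k$, a fraction $\theta=1/\mathrm{polylog}(k)$, and a deterministic oblivious protocol with the following guarantee. If at most $\theta N$ workers are byzantine, the clients compute the Gale–Shapley outcome, however many clients are byzantine. Every worker and client has load $\tilde O(k)$ and runs in polynomial time.

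**Groups.** Let $h=\lceil\log_2k\rceil$ and $K=2^h$. An entry has $b=2h$ bits. Let $\zeta\in(0,1)$ be the absolute constant fixed in Appendix A.2, and set
$$
g_j=8(b+1)2^j,\qquad N=g_h,\qquad \delta=\frac1{8h},\qquad \varphi=\frac1{400h^2},\qquad \theta=\frac{\zeta\varphi}2 .
$$
Halving the workers repeatedly gives a binary tree of *groups*. A group of level $j$ has $g_j$ members, numbered by $[g_j]$. The root has level $h$, and the $K$ leaves have level $0$.

A group is *good* if at most a $\varphi$ fraction of it is byzantine. It is *sound* if it and all its ancestors are good. The root is sound. The maximal groups that are not good are disjoint, so they contain at most $\theta N/\varphi$ workers. Hence
$$
\text{at most }\zeta K/2\le K/2\text{ leaves are not sound.}\tag{1}
$$

### 4.1 Encoding the Lists

Fix distinct points $\alpha_a,\beta_a\in\mathbb F$ for $a\in[N]$. For a matrix $X\in\mathbb F^{d\times M}$, let $X(z)$ be the vector of polynomials of degree less than $d$ such that $X(\beta_c)$ is row $c$. A group *shares* $X$ if each honest member $a$ holds the *share* $X(\alpha_a)$. No secrecy is involved. The following operations are proved in Appendix A.2.

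**Lemma 5.** Let $G$ be a good group of size $g$, and let $d\le g/8$. In (a) and (b), assume that all but at most $g/8$ members are honest and hold their share of $X\in\mathbb F^{d\times M}$.

- **(a) Transpose.** If $M\le N$, any group $G'$ can be made to share $X^{\mathsf T}$. Each member of $G$ sends one field element to each member of $G'$.
- **(b) Zero test.** For a given $d'\le d$, all honest members of $G$ can learn whether the first $d'$ rows of $X$ are zero, with load $\tilde O(g\lceil M/d\rceil)$.
- **(c) Repair.** If the members hold arbitrary vectors in $\mathbb F^d$, they can make $G$ share some $d\times d$ matrix, with load $\tilde O(g)$. If $G$ already shared one, it is unchanged.

**Chunks.** Pad each proposer's entries with zeros to length $K$. The *chunk* $(m,j,q)$ consists of the entries $x_{m,i}$ with $\lfloor i/2^j\rfloor=q$. We view it as a $2^j\times b$ matrix with entries in $\{0,1\}\subseteq\mathbb F$. We ignore indices $q\ge K/2^j$ throughout.

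A group of level $j$ will need shares of level-$j$ chunks. Converting one chunk for a child by all-to-all communication would cost about $g_j^2$ bits, and we can afford only $\tilde O(g_j)$. We therefore embed the child's encoding in the parent's.

Apply Lemma 1 with $\eta=\delta$ and $\gamma=1/4$ to get a $D$-regular graph on each $[g_j]$, where $D=\mathrm{polylog}(k)$. Let $e=\lfloor2\delta D\rfloor$. For $X\in\mathbb F^{2^j\times b}$, we define $\mathrm{Enc}_j(X)$, a sequence of $g_j$ *symbols*.

- Symbol $a$ contains $X(\alpha_a)$.
- If $j\ge1$, concatenate the encodings $\mathrm{Enc}_{j-1}$ of the upper and lower halves of $X$, obtaining $(z_c)_{c\in[g_j]}$. Encode each $z_c$ into $D$ *pieces*, using a Reed–Solomon code of dimension $D-2e$ on blocks of $z_c$. Add one piece to the symbol of each neighbor of $c$.

The map $\mathrm{Enc}_j$ is $\mathbb F$-linear. The number $\sigma_j$ of field elements per symbol satisfies $\sigma_0=b$ and
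$$
\sigma_j=b+D\left\lceil\frac{\sigma_{j-1}}{D-2e}\right\rceil\le b+D+\Big(1+\frac1h\Big)\sigma_{j-1}.
$$
Thus $\sigma_j\le3(h+1)(b+D)=\mathrm{polylog}(k)$ for all $j\le h$.

The protocol starts by fixing a profile, after which the clients have no further influence. The proof is in Appendix A.2.

**Lemma 6.** There is an oblivious protocol of load $\tilde O(k)$ after which the following holds for some profile $\pi$ that agrees with the honest clients' inputs. For every $m\in L$, each honest worker $a$ stores symbol $a$ of the encoding of chunk $(m,h,0)$ of $\pi$.

### 4.2 Fetching Chunks

Let $G$ have level $j$, and let $G=G_j\subset G_{j+1}\subset\dots\subset G_h$ be its ancestors. For $j\le j'\le\ell$, the *contact* in $G_{j'}$ of member $a$ of $G_\ell$ is member $a\bmod g_{j'}$.

> **Protocol $\mathsf{Fetch}(m,\ell,q)$, issued by $G$, for $j\le\ell<h$**
>
> 1. Each member of $G_{\ell+1}$ receives the label $(m,q)$ from its contact in $G$.
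> 2. If it stores a symbol for chunk $(m,\ell+1,\lfloor q/2\rfloor)$, it sends out the $D$ pieces in that symbol, each with the label. A piece of $z_c$ goes to member $c\bmod g_\ell$ of $G_\ell$. Otherwise it sends blanks.
> 3. Member $a$ of $G_\ell$ considers each $c\in\{a,a+g_\ell\}$. Suppose at least $D-e$ of the pieces for $c$ agree with the encoding of one symbol $z$ and carry one label $(m,q)$ with $c=a+(q\bmod2)g_\ell$. Then it stores $z$ for chunk $(m,\ell,q)$. Stored symbols are never overwritten or erased.

For the analysis, let $G$ be sound. We define a set $U_\ell\subseteq[g_\ell]$ of *unreliable* members of each $G_\ell$. Let $Z_\ell$ contain the members with a byzantine contact in one of $G_j,\dots,G_\ell$. In particular, $Z_\ell$ contains the byzantine members. Set $U_h=Z_h$ and
$$
U_\ell=Z_\ell\cup\{a:\ \text{vertex }a\text{ or }a+g_\ell\text{ has more than }e\text{ neighbors in }U_{\ell+1}\}.
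$$
We say that $G_\ell$ *has* a level-$\ell$ chunk if every member outside $U_\ell$ stores its correct symbol. This notion is relative to $G$. Replacing $G$ by a sound child only enlarges the sets $U_\ell$, so no chunk is lost in the change.

**Lemma 7.** If $G$ is sound, then $|U_\ell|\le\delta g_\ell$ for all $\ell\ge j$. Moreover, suppose $G_{\ell+1}$ has $(m,\ell+1,\lfloor q/2\rfloor)$ and all honest members of $G$ issue $\mathsf{Fetch}(m,\ell,q)$. Then $G_\ell$ has $(m,\ell,q)$ from then on.

*Proof.* By soundness, $|Z_\ell|\le(h+1)\varphi g_\ell\le\delta g_\ell/2$. If $|U_{\ell+1}|\le\delta g_{\ell+1}$, then Lemma 1 shows that at most $\delta g_{\ell+1}/4=\delta g_\ell/2$ vertices have more than $e$ neighbors in $U_{\ell+1}$. The size bound follows by downward induction.

Next, members outside $U_\ell$ never store a wrong level-$\ell$ symbol, whoever issues the fetches. For $\ell=h$, this is Lemma 6. Suppose it holds for $\ell+1$, and $a\notin U_\ell$ stores $z$. At least $D-2e$ of the supporting pieces come from outside $U_{\ell+1}$. These pieces are correct for their label, and they determine $z$.

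Finally, in the fetch of the statement, every member outside $U_{\ell+1}$ has an honest contact in $G$ and sends correct pieces. Every $a\notin U_\ell$ therefore receives at least $D-e$ correct pieces. ∎

Fetching on demand would be too expensive for a small group, since many proposers could reach the ends of large chunks at once. We instead keep a few chunks in reserve. Say that $G$ is *stocked for $(p,J)$* if, for every $m$ and every $\ell\ge j$, the group $G_\ell$ has all chunks $(m,\ell,q)$ with
$$
\lfloor p_m/2^\ell\rfloor\le q\le\lfloor p_m/2^\ell\rfloor+J .
$$
Two procedures maintain the reserve.

- $\mathsf{Load}(p,J)$ is issued by a group of level $j<h$. For each $m$, it fetches the $J+1$ chunks above for $\ell=j$.
- $\mathsf{Refill}(p,p',r)$ is used when $\Delta=p'-p\ge0$ and $|\Delta|\le2^r$. For $\ell=h-1,\dots,j$ in this order, and for each $m$, it fetches the $\lfloor\Delta_m/2^\ell\rfloor$ level-$\ell$ chunks that follow index $\lfloor p_m/2^\ell\rfloor+r+1$. Dummy requests pad level $\ell$ to exactly $\lfloor2^{r-\ell}\rfloor$ fetches.

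**Lemma 8.** Let $G$ be sound and of level $j$. Assume that the honest members of the issuing group use the same arguments.

1. If $G$ is stocked for $(p,J)$ with $J\ge1$, then a sound child is stocked for $(p,J)$ after it issues $\mathsf{Load}(p,J)$.
2. If $G$ is stocked for $(p,r+1)$, then it is stocked for $(p',r)$ after $\mathsf{Refill}(p,p',r)$. It also has every level-$j$ chunk containing a position $(m,i)$ with $p_m\le i<p'_m$.

*Proof.* For the first claim, each requested index $q$ satisfies
$$\lfloor p_m/2^j\rfloor\le\lfloor q/2\rfloor\le\lfloor p_m/2^j\rfloor+\lfloor(J+1)/2\rfloor\le\lfloor p_m/2^j\rfloor+J,$$
so Lemma 7 applies.

For the second claim, fix $m$ and let $E_\ell=\lfloor p_m/2^\ell\rfloor+\lfloor\Delta_m/2^\ell\rfloor+r+1$. Then
$$
\lfloor E_\ell/2\rfloor\le\lfloor p_m/2^{\ell+1}\rfloor+\lfloor\Delta_m/2^{\ell+1}\rfloor+1+\lfloor(r+1)/2\rfloor\le E_{\ell+1}.
$$
The root has all level-$h$ chunks. By downward induction and Lemma 7, $G_\ell$ ends up with all indices from $\lfloor p_m/2^\ell\rfloor$ to $E_\ell$. It remains to note that $\lfloor p'_m/2^\ell\rfloor+r\le E_\ell$. ∎

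### 4.3 The Protocol

We first show how a group checks the work of a child.

**Lemma 9.** Let $G$ be sound and of level $j$. Suppose its honest members hold a common legal state $s$ and a common state $s'$, with $p(s)\le p(s')$ and at most $2^jK$ new positions. Suppose $G$ has every level-$j$ chunk containing a new position. Then an oblivious protocol $\mathsf{Check}(s,s')$ of load $\tilde O(k)$ tells all honest members whether $s'$ is legal.

*Proof.* Each member checks (L1), (L2) and (C1) locally. By Lemma 4, it remains to test that $x_{m,i}\in A_{m,i}$ at all new positions. The new positions of each proposer form an interval, so at most $K+2k\le3K$ chunks are involved.

Let $X$ be one of these chunks. If row $c$ is a new position $(m,i)$, let $\chi_c$ be the multilinear polynomial in $b$ variables that equals $0$ on $A_{m,i}$ and $1$ on the rest of $\{0,1\}^b$. For other rows, let $\chi_c=0$. Each $\chi_c$ has at most $K^2$ terms. Let $\mathcal L_c$ be the Lagrange basis for the points $\beta_c$, $c\in[2^j]$, and define
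$$
\Phi_X(z)=\sum_{c\in[2^j]}\mathcal L_c(z)\,\chi_c\big(X(z)\big).
$$
Row $c$ passes its test exactly when $\Phi_X(\beta_c)=0$. The degree of $\Phi_X$ is less than $d=(b+1)2^j=g_j/8$.

Every member $a\notin U_j$ can compute $\Phi_X(\alpha_a)$ from its symbol. After padding with zero polynomials, these values are shares of a $d\times3K$ matrix. Its first $2^j$ rows vanish exactly when (C2) holds. Since $|U_j|\le g_j/8$, Lemma 5(b) decides this with load $\tilde O(K+g_j)$. ∎

The procedure $\mathsf{Run}(r,s)$, for $0\le r\le2h+1$, makes up to $2^r$ proposals. It is executed by a group of level $j(r)=\max(0,r-h-1)$.

> **Protocol $\mathsf{Run}(r,s)$, code for group $G$**
>
> 1. If $r=0$, let $m$ be the first free proposer of $s$. The members exchange their symbols for chunk $(m,0,p_m)$ and take the majority. They return the state after this proposal. If nobody is free, they exchange blanks and return $s$.
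> 2. Otherwise, set $\hat s:=s$ and do the following twice.
>    - If $r\le h+1$: set $s':=\mathsf{Run}(r-1,\hat s)$, issue $\mathsf{Refill}(p(s),p(s'),r)$, and set $\hat s:=s'$.
>    - If $r>h+1$, let $G'$ be the next child of $G$:
>      - (i) $G$ announces $\hat s$ to $G'$.
>      - (ii) $G'$ issues $\mathsf{Load}(p(\hat s),r)$, executes $\mathsf{Run}(r-1,\hat s)$, and announces the result to $G$.
>      - (iii) $G$ runs $\mathsf{BA}$ on the result and obtains $s'$. It resets $s':=\hat s$ unless $s'$ is a state with $p(s')\ge p(\hat s)$ and $|p(s')|-|p(\hat s)|\le2^{r-1}$.
>      - (iv) $G$ issues $\mathsf{Refill}(p(s),p(s'),r)$.
>      - (v) If $\mathsf{Check}(\hat s,s')$ accepts, set $\hat s:=s'$.
> 3. Return $\hat s$.

The *quota* of a call is $2^r$ if $r\le h+1$. Otherwise it is $2K$ times the number of sound leaves in $G$. The two expressions agree for a sound leaf with $r=h+1$.

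**Lemma 10.** Let $G$ be sound and stocked for $(p(s),r+1)$, and let its honest members start $\mathsf{Run}(r,s)$ with the same legal state $s$. Let $\omega$ be the quota. Then they return the same legal state $s''$, with $p(s'')\ge p(s)$ and
$$
\min\{|p(s)|+\omega,\ |p^*|\}\ \le\ |p(s'')|\ \le\ |p(s)|+2^r .
$$

*Proof.* We use induction on $r$. For $r=0$, a level-$0$ symbol is the entry itself, and at least $7/8$ of the members send it correctly. The claim follows from Lemma 3.

For $r\ge1$, we maintain the following invariant at the start of each iteration: $\hat s$ is common and legal, $p(\hat s)\ge p(s)$, and $G$ is stocked for $(p(\hat s),r)$. It holds initially. If $r\le h+1$, the induction hypothesis and Lemma 8(2) preserve it and give the stated bounds.

Now let $r>h+1$. Whatever the child does, step (iii) yields a common state $s'$ with at most $2^{r-1}=2^{j(r)}K$ new positions. Hence $|p(s')|-|p(s)|\le2^r$ in both iterations. By Lemma 8(2), step (iv) supplies the chunks that Lemma 9 needs, and it leaves $G$ stocked for $(p(s'),r)$. So step (v) accepts exactly when $s'$ is legal. If it rejects, $G$ is still stocked for the old $\hat s$, as nothing is erased. The invariant is preserved and the pointers never decrease.

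If $G'$ is sound, it receives $\hat s$, and by Lemma 8(1) it is stocked for $(p(\hat s),r)$. By induction it returns a legal state that meets its quota or reaches $p^*$. This state survives the announcement and $\mathsf{BA}$, and it is accepted. A child that is not sound contains no sound leaf. Adding up the two iterations gives the lower bound. ∎

**Putting it all together.**

*Proof of Theorem 1.* Run the protocol of Lemma 6, after which the root is stocked for every $(p,J)$. The root then executes $\mathsf{Run}(2h+1,\cdot)$ on the initial state. By (1), its quota is at least $K^2\ge|p^*|$. By Lemmas 10 and 3, the returned state has pointer vector $p^*$ and describes $\mu(\pi)$. The root announces this matching to every client.

All steps are oblivious and take polynomial time, so it remains to bound the load. A worker belongs to $h+1$ groups, and each group is activated once. Announcements, $\mathsf{BA}$, $\mathsf{Check}$ and $\mathsf{Load}$ cost the worker $\tilde O(k)$ per group. The $2K$ calls with $r=0$ in its leaf cost $\mathrm{polylog}(k)$ each.

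For refills, fix $r$ and a level $\ell\ge j=j(r)$. A group of level $\ell'\ge j$ contains $2^{h+1+\ell'-r}$ calls with parameter $r$. Each call makes at most $2\cdot2^{r-\ell}$ refill fetches at level $\ell$.

- A group of level $\ell+1$ therefore serves at most $8K$ of these fetches. Each costs its members $\mathrm{polylog}(k)$ bits for the labels they read and the pieces they send or read.
- A group of level $j$ issues at most $4K\cdot2^{j-\ell}$ of them. In each, a member sends $2^{\ell+1-j}$ labels, for a total of at most $8K$.

There are $O(h^2)$ pairs $(r,\ell)$, so the total load is $\tilde O(k)$. ∎

## 5 Communication with Many Corruptions

We now return to a network that consists only of the $2k$ parties.

### 5.1 Fully-Connected Network

**Theorem 2.** Assume a fully-connected network with $t_L<k/3$ or $t_R<k/3$. There is a deterministic protocol that computes the Gale–Shapley outcome, and hence solves $\mathsf{bSM}$, in which every honest party has load $\tilde O(k)$. It uses $\tilde O(k^2)$ rounds and polynomial local computation.

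The side with fewer than $k/3$ corruptions provides the set $S$ of *servers*, and small committees of servers emulate the workers. We can guarantee that most committees have an honest majority. We cannot guarantee that they have fewer than a third byzantine members, so they cannot run $\mathsf{BA}$. Instead, they report inconsistencies through the following primitive, proved in Appendix A.3.

**Lemma 11.** Let $S$ be a set of at most $k$ parties, fewer than a third of them byzantine, and let $\gamma\ge1/\mathrm{polylog}(k)$. Each member holds a string of $O(\log k)$ bits. With load $\tilde O(k)$, they can *post* these strings: all honest members output the same vector indexed by $S$, and it contains the correct string of all but at most $\gamma k$ honest members.

The protocol proceeds in *attempts*, and servers may be removed between attempts. Removed servers remain clients. We maintain the invariant that all honest parties know $S$, that $|S|\ge k/4$, and that fewer than a third of $S$ is byzantine.

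**Committees.** Take the graph of Lemma 1 on $S$ with $\eta=1/6$ and $\gamma=\theta/4$, and call its degree $D'$. The committee of worker $a$ has $D'$ *seats*, occupied by the neighbors of vertex $a\bmod|S|$. A server occupies at most $\Lambda=D'\lceil4N/k\rceil=\mathrm{polylog}(k)$ seats. At most $\theta|S|/12$ vertices lack an honest majority of neighbors, and each vertex is used at most $2N/|S|$ times. So at most $\theta N/6$ committees lack an honest majority.

**Emulation.** Each seat runs a copy of its worker in the protocol of Theorem 1. A bit addressed to a worker is handled as follows.

1. Each seat receives the bit from the sending client, or takes the majority of the copies from the sending committee's seats.
2. It sends this bit, its *vote*, to all seats of its own committee.
3. It *echoes* the vector of votes it received to all seats of its committee.
4. It passes the majority of the votes it received to its copy of the worker.

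A client receives a worker's bit by taking the majority over that worker's seats.

Suppose a seat $z$ received vote $c$ from seat $x$, while the echo of seat $y$ attributes $1-c$ to $x$. The server at $z$ then records an *alarm*. The alarm names the scheduled bit, the three seats and $c$, which takes $O(\log k)$ bits. We call the servers at $x,y,z$ the *voter*, the *echoer* and the *reporter*.

A worker is *faithful* if its committee has an honest majority and none of its honest seats records an alarm during the attempt.

**Lemma 12.** If at most $\theta N$ workers are unfaithful, the attempt computes the Gale–Shapley outcome.

*Proof.* The honest seats of a faithful worker receive identical vectors of votes, since a difference would cause an alarm. Their copies therefore stay identical. If the sender of a bit is an honest client or a faithful worker, all these seats vote for the bit sent, and it wins the majority. Honest clients also receive the bits of faithful workers correctly. The attempt is thus an execution of the protocol of Theorem 1 in which the unfaithful workers are the byzantine ones. ∎

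Set $\tau=\theta k/(4\Lambda)$. We use Lemma 11 with $\gamma=\theta/(240\Lambda^2D')$, so that $\gamma k=\tau/(60\Lambda D')$.

> **Protocol for one attempt**
>
> 1. Emulate the protocol of Theorem 1.
> 2. Each server posts one of its alarms, if it has any. An alarm counts only if it names a bit addressed to a worker and three seats of that worker, and is posted by its reporter.
> 3. If at most $\tau$ alarms count, the attempt is *accepted*.
> 4. Otherwise, greedily select a maximal family of these alarms whose sets of named servers are pairwise disjoint. For each selected alarm, the voter posts the vote that $x$ sent, and the echoer posts the vote that $y$ received from $x$. Mark for removal:
>    - the reporter and the voter, if the voter's posted bit is not $c$;
>    - otherwise the reporter and the echoer, if the echoer's posted bit is $c$;
>    - otherwise the voter and the echoer.
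> 5. $S$ announces to all parties whether the attempt was accepted and which servers are marked. If it was accepted, every party outputs its result from step 1. Otherwise the marked servers are removed and a new attempt starts.

*Proof of Theorem 2.* Suppose an attempt is accepted. At most $\tau+\gamma k\le2\tau$ honest servers recorded an alarm. The number of unfaithful workers is then at most $\theta N/6+2\Lambda\tau\le\theta N$, so Lemma 12 applies.

Suppose it is rejected, and let $u$ alarms be selected. A server shares a committee with at most $\Lambda D'$ servers, so it is named in at most that many counted alarms. Hence $u>\tau/(3\Lambda D')$.

Consider a selected alarm whose honest servers have correct entries in both postings. If both marked servers were honest, we would get a contradiction in each of the three cases.

- In the first case, the voter sent $c$ and would post $c$.
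- In the second case, the echoer echoed $1-c$ and would post $1-c$.
- In the third case, the voter sent $c$, while the echoer received $1-c$.

This also holds when some of the three roles coincide. By disjointness, at most $2\gamma k\le u/10$ selected alarms involve a wrong entry of an honest server. So we remove at most $2u$ servers, at least $0.9u$ of them byzantine.

At least a $0.45$ fraction of the removed servers is thus byzantine. The byzantine fraction of $S$ stays below one third, and fewer than $(k/3)/0.45<3k/4$ servers are ever removed. This proves the invariant.

Each rejected attempt removes at least $k/\mathrm{polylog}(k)$ servers, so there are $\mathrm{polylog}(k)$ attempts. Each has load $\tilde O(k)$, since a server occupies at most $\Lambda$ seats and each emulated bit costs $O(D'^3)$ bits. Every round schedules at least one bit, which bounds the number of rounds by $\tilde O(k^2)$. ∎

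### 5.2 Bipartite and One-Sided Networks

**Theorem 3.** The conclusion of Theorem 2 also holds:

1. in a one-sided network, if $t_R<k/3$;
2. in a bipartite or one-sided network, if $t_S\le(1/3-\varepsilon)k$ and $t_{S'}\le(1/2-\varepsilon)k$, where $\{S,S'\}=\{L,R\}$ and $\varepsilon>0$ is a constant.

*Proof.* The protocol of Theorem 2 uses only channels with a server at one end. Taking $R$ as the servers gives the first claim.

For the second claim, take the graph of Lemma 1 on $[k]$ with $\eta=\varepsilon/2$ and $\gamma=\theta/4$. The neighbors of vertex $a\bmod k$ define both a committee in $S$ and a list of *relays* in $S'$ for worker $a$. Call the worker *fine* if fewer than a third of its seats and fewer than half of its relays are byzantine. At most $\gamma(t_S+t_{S'})\lceil N/k\rceil\le\theta N$ workers are not fine.

We emulate the protocol of Theorem 1 once. Votes and echoes are replaced by a binary $\mathsf{BA}$ among the seats for each incoming bit. Some bits must travel between two parties of $S$: to a seat of worker $a$, or from a seat of $a$ to a client. Such a bit is sent through all relays of $a$, and the recipient takes the majority.

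For a fine worker, these channels are reliable and $\mathsf{BA}$ succeeds. Fine workers therefore behave as honest workers, and Theorem 1 applies. Each party is a seat or relay for $\mathrm{polylog}(k)$ workers, and each emulated bit costs $\mathrm{polylog}(k)$ bits. ∎

## 6 Conclusion

In a fully-connected synchronous network without cryptography, byzantine stable matching can be solved with $\tilde O(k^2)$ bits whenever it can be solved at all. Up to polylogarithmic factors, this matches the fault-free lower bound for protocols with polynomially many rounds.

We have not optimized the logarithmic factors, and we do not know whether the same communication is achievable in $\tilde O(k)$ rounds. The slack $\varepsilon$ in Theorem 3 may be avoidable. With signatures, $\mathsf{bSM}$ is solvable even when both sides have byzantine majorities [CDGW25], and our methods do not cover that range. Finally, our protocols make no privacy guarantee.

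## A Appendix

### A.1 Preliminaries: Missing Proofs

*Proof of Lemma 1.* Constant-degree expanders can be constructed efficiently on any number of vertices (see [Din07, Lemma 2.1]). Adding loops and taking a power gives degree $\mathrm{poly}(1/\lambda)$, with all nontrivial normalized eigenvalues at most $\lambda=\eta\sqrt\gamma$ in absolute value. The normalized adjacency matrix $W$ then satisfies $\|W\mathbf 1_U-(|U|/g)\mathbf 1\|_2^2\le\lambda^2|U|$. Each exceptional vertex contributes more than $\eta^2$ to the left-hand side. ∎

*Proof of Lemma 2.* We run the recursive phase-king protocol [BGP92, CW92] and let the referees do the counting.

To *poll* a subset of $G$, each of its members sends a bit to all referees. Each referee reports the number of ones to all of $G$, and each member of $G$ takes the median of the reports. Suppose $x$ honest polled members sent a one and $f$ polled members are byzantine. Then every honest report, and hence every median, lies in $[x,x+f]$.

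If $g=1$, the party outputs its input. Otherwise let $t=\lceil g/3\rceil-1$, split $G$ into two nearly equal halves, and do the following for each half $H$ in turn.

1. For each $v\in\{0,1\}$, poll who holds $v$. A member *supports* $v$ if its count is at least $g-t$.
2. For each $v$, poll who supports $v$. A member adopts $v$ if its count exceeds $t$. It is *locked* for this iteration if the count is at least $g-t$.
3. $H$ runs the protocol recursively on its current bits, with the same referees. Poll who in $H$ output $1$. An unlocked member adopts $1$ if its count exceeds $|H|/2$, and $0$ otherwise.

Finally, each member outputs its current bit.

Let $f\le t$ members be byzantine. If both values had honest supporters, the $g-f$ honest members would include $g-t-f$ holders of each value. This would give $g\le2t+f\le3t$, which is false. So at most one value is adopted in step 2. If an honest member is locked on $v$, then at least $g-2t>t$ honest members support $v$, and all honest members adopt $v$.

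One of the halves has fewer than a third byzantine members. By induction, its honest members output a common bit, which equals $v$ if some honest member is locked on $v$. All unlocked honest members adopt this bit, so the honest members agree after that iteration. If they agree at the start of an iteration, they all become locked and keep their bit. This proves agreement and validity.

Each member takes part in $O(\log g)$ polls, each costing $O(\log g)$ bits per referee. ∎

### A.2 Few Corruptions: Missing Proofs

We use two published results.

**Bivariate testing** (a special case of [PS94, Theorem 9]). Let $u_a,v_a$, for $a\in[g]$, be polynomials of degree less than $d\le g/8$. Suppose that $u_a(\alpha_{a'})\ne v_{a'}(\alpha_a)$ for at most $g^2/100$ pairs $(a,a')$. Then some $Q(y,z)$ of degree less than $d$ in each variable satisfies $Q(\alpha_a,\alpha_{a'})=v_{a'}(\alpha_a)$ for all but at most $g^2/32$ pairs.

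**Expander codes** [SS96]. There is a constant $\zeta\in(0,1)$ such that, for every $B$, one can efficiently construct a binary linear code for $B$-bit messages of length $O(B)$. A circuit of size $O(B\log B)$ and depth $O(\log B)$ decodes it from any fraction of errors up to $\zeta$.

*Proof of Lemma 5.* **(a)** Let $Q(y,z)$ have degree less than $d$ in $y$ and less than $M$ in $z$, with $Q(\beta_c,\beta_{c'})=X_{c,c'}$. The share of member $a$ determines $Q(\alpha_a,\cdot)$. Member $a$ sends $Q(\alpha_a,\alpha_{a'})$ to each member $a'$ of $G'$. The recipient decodes $Q(\cdot,\alpha_{a'})$ from $g$ values with at most $g/8$ errors. Its values at $\beta_0,\dots,\beta_{d-1}$ form the share of $X^{\mathsf T}$.

**(b)** Cut $X$ into $d\times d$ blocks, padding with zeros, and transpose each block within $G$. All honest members now hold exact shares. Each member tells all others whether the first $d'$ coordinates of all its new shares vanish. If the first $d'$ rows of $X$ are zero, at least $7g/8$ members say yes. Otherwise one of the tested polynomials is nonzero and has fewer than $d$ roots, so fewer than $d+g/8\le g/4$ members say yes. The majority is correct in both cases.

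**(c)** Let $f=\lfloor g/400\rfloor$, which bounds the number of byzantine members. Member $a$ views its vector as the values at $\beta_0,\dots,\beta_{d-1}$ of a polynomial $u_a$ of degree less than $d$.

1. Each $a$ sends $u_a(\alpha_{a'})$ to each $a'$.
2. Each $a'$ looks for a polynomial $v_{a'}$ of degree less than $d$ that matches all but at most $f$ of the received values. It tells everyone whether it succeeded. If it failed, it sets $v_{a'}=0$.
3. The group runs $\mathsf{BA}$. A member's input is $1$ if it heard of at least $g-f$ successes.
4. On output $0$, everyone takes the zero vector. On output $1$, each $a'$ sends $v_{a'}(\alpha_a)$ to each $a$, who decodes these values to obtain its new $u_a$.

If $G$ shared a matrix with polynomial $Q$, every honest $a'$ finds $Q(\cdot,\alpha_{a'})$. The output is then $1$, and every honest member recovers its old share.

In general, output $0$ gives a sharing of the zero matrix. Output $1$ implies that at least $g-2f$ honest members succeeded. Define $u_a=v_a=0$ for byzantine $a$. The pairs with $u_a(\alpha_{a'})\ne v_{a'}(\alpha_a)$ are of three kinds:

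- at most $fg$ have $a$ byzantine;
- at most $2fg$ have $a'$ byzantine or unsuccessful;
- at most $fg$ others were tolerated in step 2.

The total is at most $g^2/100$, so bivariate testing provides a polynomial $Q$. If $v_{a'}\ne Q(\cdot,\alpha_{a'})$, the two differ at $7g/8$ or more of the points. This happens for at most $g/28$ indices $a'$. Each honest $a$ thus receives evaluations of $Q(\alpha_a,\cdot)$ with at most $g/28+f$ errors, and it decodes them correctly. ∎

*Proof of Lemma 6.* There are four stages.

*Spreading the lists.* Each client writes down the place it gives to each party of the other side, and pads this string to $Kh$ bits. It encodes the string with the expander code and cuts the codeword into $K$ parts of equal length $O(h)$, padding at the end. It sends part $c$ to all members of leaf $c$, who run $\mathsf{BA}$ on it.

Pad each side to $K$ clients. A good leaf now shares a one-row matrix with $M=O(Kh)$ columns, where $K$ divides $M$. This row contains the correct parts of all honest clients.

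*Merging the rows.* Working upwards, each group $G$ of level $j\ge1$ builds a matrix with $d=2^j$ rows. For each block of $d$ columns, it proceeds as follows.

1. Each child transposes its $(d/2)\times d$ block to $G$.
2. For each child separately, the members of $G$ pad the received share with $d/2$ zeros, run Repair, and drop the added coordinates.
3. They concatenate the two shares and transpose the resulting $d\times d$ matrix within $G$.

If $G$ is good, it now shares a $d\times M$ matrix, whatever its children did. The rows of each good child appear unchanged. Thus the root shares a $K\times M$ matrix that contains the row of every sound leaf. Each level has load $\tilde O(g_jM/d)=\tilde O(k)$.

*Computing the entries.* The root can apply a polynomial map of degree at most two, with $\tilde O(k)$ inputs and outputs, to all rows at once. Each worker applies the map to its share. This gives a sharing of a matrix with $2K\le N/8$ rows, whose first $K$ rows are the desired ones. The root transposes it in blocks of $K$ columns, drops the last $K$ columns of each result, and transposes back. The load is $\tilde O(k)$.

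Boolean gates have degree at most two over $\mathbb F$. Proceeding layer by layer, the root can therefore apply any circuit of size $\tilde O(k)$ and polylogarithmic depth to all rows, again with load $\tilde O(k)$. Sorting has such circuits [Bat68]. The root performs these steps.

1. It replaces each matrix entry $y$ by $y^{|\mathbb F|-1}$. This fixes $0$ and $1$ and makes all entries Boolean.
2. For each side and each bit position within a part, it transposes the $K\times K$ block indexed by leaves and clients. Row $v$ now contains the received words of the $v$-th client of each side.
3. It decodes these words. It checks by sorting that each result describes a permutation of $[k]$, and substitutes a default permutation otherwise. The results in the first $k$ rows define $\pi$.
4. It transposes the matrix of the receivers' ranks, one bit position at a time. Row $m$ now contains the place of $m$ in every receiver's list.
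5. In row $m$, it sorts the pairs $(w,\rho)$ by the place of $w$ in the list of $m$. This gives $x_{m,0},\dots,x_{m,k-1}$, which it pads with zeros.

Let $n'\ge K$ be the codeword length. By (1), the word of an honest client has at most $(\zeta K/2)\lceil n'/K\rceil\le\zeta n'$ errors in step 3. Hence $\pi$ contains its true list.

*Distributing the symbols.* Each worker applies the linear map $\mathrm{Enc}_h$ to its share. The root then shares the matrix whose row $m$ is the encoding of chunk $(m,h,0)$. Every worker sends to worker $a$ its shares of the $\sigma_h$ columns that make up symbol $a$. Worker $a$ decodes these columns and obtains its symbol for every $m$. The load is $\tilde O(N\sigma_h)=\tilde O(k)$. ∎

### A.3 Many Corruptions: Missing Proofs

*Proof of Lemma 11.* Let $\gamma'=\gamma/(h+1)$ and $\kappa=\gamma'k$. Take the graph of Lemma 1 on $S$ with parameters $1/6$ and $\gamma'$. Let $E$ be the set of vertices without an honest majority of neighbors, so $|E|\le\kappa$.

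Each $u\in S$ sends its string to all of $S$. For each bit of that string, $S$ runs the protocol of Lemma 2 with the neighbors of $u$ as referees. A party takes part in $\tilde O(k)$ instances as a member, at polylogarithmic cost each. It takes part in $\mathrm{polylog}(k)$ instances as a referee, at cost $\tilde O(k)$ each.

Every honest $v$ obtains a vector $V_v$. Outside $E$, all these vectors equal one vector $V^*$, which is correct at the honest members outside $E$. To reach exact agreement, $S$ runs the following procedure.

> **Protocol $\mathsf{Merge}(G)$, with $j=\lceil\log_2|G|\rceil$**
>
> 1. If $G=\{v\}$, return $V_v$.
> 2. Split $G$ into two nearly equal halves. Each half runs $\mathsf{Merge}$ and announces its result to $G$. Two instances of $\mathsf{BA}$ in $G$ turn the received results into $Y_1$ and $Y_2$.
> 3. Run binary $\mathsf{BA}$, where $v$ has input $1$ if $Y_1$ differs from $V_v$ in at most $j\kappa$ entries. Return $Y_1$ on output $1$, and $Y_2$ otherwise.

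Call a set *healthy* if fewer than a third of it is byzantine. We claim that the honest members of a healthy $G$ return a common vector that differs from $V^*$ in at most $j\kappa$ entries outside $E$. This is clear for a singleton. For larger $G$, the vector is common by $\mathsf{BA}$, and we bound the errors by induction.

If step 3 outputs $1$, then $Y_1$ is within distance $j\kappa$ of some honest $V_v$, and the claim follows.

If the first half is healthy, then $Y_1$ is within distance $(j-1)\kappa+|E|\le j\kappa$ of every honest $V_v$, so the output is $1$. Output $0$ therefore implies that the first half is not healthy. The second half is then healthy, and $Y_2$ has at most $(j-1)\kappa$ errors outside $E$.

For $G=S$, at most $(h+1)\kappa=\gamma k$ honest entries are wrong. Each party belongs to $O(\log k)$ sets in the recursion, and each of them costs it $\tilde O(k)$ bits. ∎
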